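# Rotation of the Nonnested Augmented Subspace Iteration at Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the single-vector augmented subspace iteration has a limit when the coarse finite element space is not contained in the fine one. We assume exact linear solves, first order approximation properties, a small coarse mesh size $H$, a fine mesh size $h\le H^2$, and an initial value near the eigenspace. The iteration then converges if the eigenvalue is simple or the spaces are nested. In the remaining case it can fail. Consider linear elements on a convex polygon, with or without smooth curved interfaces. For every multiple eigenvalue and every sufficiently fine admissible coarse mesh, we move nodes of a nested fine mesh by $O(h)$ so that the steps of the iteration follow any prescribed normalized linear flow in the eigenspace, to any prescribed relative accuracy. In particular, the iterates can rotate forever by an angle of order $(h/H)^2$ per step. This happens for all initial values near the eigenspace if the multiplicity is even, and for an open set of them if it is odd.

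**Keywords.** Nonnested augmented subspace method, multiple eigenvalue, nonconvergence, moving mesh, curved interface.

**AMS subject classifications.** 65N25, 65N30, 65F15.

## 1 Introduction

Multilevel correction methods [11, 15] replace a large eigenvalue problem by linear problems in a fine space $V_h$ and small eigenvalue problems in a coarse space $V_H$ augmented by one fine function. Each eigenpair can be treated on its own, which makes the approach attractive for parallel computing [16]. For nested spaces and a uniformly separated eigenvalue, Dang, Wang, Xie and Zhou [4] proved convergence to the finite element eigenpair with a factor of order $H^2$. They also treat a block version, on which the package [10] is based.

Curved interfaces and moving meshes lead to spaces with $V_H\not\subset V_h$. Dang, Xie, Zhao and Zhou [5] extended the iteration to this situation, and it has since been applied to the Kohn–Sham equation [7]. Under a uniform gap assumption, Theorem 3.1 of [5] bounds the new error by a fraction of the old error plus a multiple of the discretization error. This does not say whether the iterates converge, or to what. Remark 3.1 of [5] relates them to the Galerkin solution in $V_H+V_h$, while the experiments compare them with the one in $V_h$. Those experiments include multiple eigenvalues, where the gap assumption fails.

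The aim of this paper is to decide whether the iteration has a limit. We work with exact linear solves, a small $H$, initial values near the eigenspace, and Assumption A below, which includes $h\le H^2$.

- At a simple eigenvalue, the factor $O(H^2)$ of [4] remains valid without nestedness (Theorem 3.1). The limit, however, need not be either Galerkin solution (Corollary 5.1).
- For nested spaces, the iteration converges at an eigenvalue of any multiplicity (Theorem 3.2).
- In general, the iterates drift along the eigenspace according to an explicit vector field (Theorem 3.3).
- For the planar problems and admissible coarse meshes of Assumption B, suitable fine meshes make this field approximate any normalized linear field (Theorem 5.1). Hence **every multiple eigenvalue admits arbitrarily fine, shape regular meshes on which the iteration fails to converge** (Theorem 5.2).

The last item is the main result. The drift contains a term which vanishes for nested spaces and is otherwise not symmetric. Stretching one row of fine triangles along certain coarse edges gives control of this term, and the behavior of the eigenfunctions at a corner shows that it can approximate every matrix.

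Rotations inside eigenspaces are a known difficulty of multigrid eigensolvers, and Costiner and Ta'asan [3] introduced backrotations to suppress them. There they arise in the choice of a basis for several vectors at once. Here one vector is iterated, and the selected Ritz value is always simple. The role of approximation errors in distinguishing directions within a multiple eigenspace goes back to Babuška and Osborn [1]; see also [8].

The paper is arranged as follows. Section 2 contains the notation and a lemma on Ritz pairs. In Section 3, we prove the two convergence theorems and derive the drift. The moved meshes are constructed in Section 4 and applied in Section 5. The last section gives some conclusions.

## 2 Finite element method of the eigenvalue problem

Let $\Omega$ be a bounded Lipschitz domain, let $\mathcal A$ be a bounded, symmetric and uniformly positive definite coefficient, and set $V=H_0^1(\Omega)$. We consider
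$$a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv, \tag{2.1}$$
with the associated norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Orthogonality refers to $a$ unless stated otherwise. Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$. For a finite dimensional space $W\subset V$ with orthogonal projection $P_W$, put
$$\eta_a(W)=\sup_{\|f\|_b=1}\|(I-P_W)Tf\|_a .$$
By duality, $\|g\|_b\le\eta_a(W)\|g\|_a$ whenever $g\perp W$. We write $P$ and $Q$ for the projections onto $V_h$ and $V_H$, and set $P^\perp=I-P$, $Q^\perp=I-Q$.

Fix an eigenvalue $\lambda$ with eigenspace $M$ of dimension $m$, and let $S=\{x\in M:\|x\|_a=1\}$. The projection $E$ onto $M$ is the same for $a$ and $b$, and $\|Ef\|_a\le\sqrt\lambda\|f\|_b$.

**Assumption A.** We have $0<h\le H^2$, and there is a constant $C_0$ such that:

- (A1) $\eta_a(V_H)\le C_0H$ and $\eta_a(V_h)\le C_0h$.
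- (A2) $\|Q^\perp x\|_a\ge H/C_0$ for $x\in S$.
- (A3) The linear map $\Pi:V_H+V_h\to V_H+V_h$ is the identity on $V_h$, and $\|v-\Pi v\|_b\le C_0h\|v\|_a$ for $v\in V_H$.

The choice $\Pi=I$ gives Algorithm 1 of [5]. The nodal interpolation $\Pi=I_h$ gives its implementation [5, (3.26)].

Assumption A holds throughout Sections 2 and 3. In these sections, the constants $C$, $c$ and those in $O(\cdot)$ depend only on (2.1), $\lambda$ and $C_0$, and $H$ is below a threshold with the same dependence. We shall often use
$$\|Q^\perp Tf\|_a+\|Q^\perp PTf\|_a\le CH\|f\|_b,\qquad \|g\|_b\le CH\|g\|_a\quad\text{for }g\perp V_H, \tag{2.2}$$
and the bounds $\|Q^\perp x\|_a\le CH$, $\|P^\perp x\|_a\le Ch$, $\|P^\perp x\|_b\le Ch^2$ for $x\in S$.

Suppose $\eta=\eta_a(W)\le C_0H$. The operator $P_WT$ is self-adjoint on $L^2(\Omega)$ and differs from $T$ by at most $\eta^2$ in norm. Its nonzero eigenvalues are the reciprocals of the Ritz values of $W$. Thus $m$ Ritz values lie within $C\eta^2$ of $\lambda$, and the others stay a fixed distance away. We call these $m$ values the *cluster*. The next lemma collects standard facts about them.

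**Lemma 2.1.** *Let $(\tilde\lambda,\tilde u)$ be a Ritz pair of $W$ in the cluster, and put*
$$y=E\tilde u,\qquad s=\tilde u-y,\qquad \sigma=1-\lambda/\tilde\lambda,\qquad g=\lambda T\tilde u-(1-\sigma)\tilde u .$$
*Then $g\perp W$, $Eg=\sigma y$, and*
$$\|s\|_a\le C\|g\|_a,\qquad \|s\|_b\le C\|g\|_b,\qquad \|g\|_a^2=\sigma\|y\|_a^2+O(\|g\|_b^2). \tag{2.3}$$
*For orthonormal Ritz functions $u_1,\dots,u_m$ in the cluster, $a(Eu_i,Eu_j)=\delta_{ij}+O(\eta^2)$.*

*Proof.* The Ritz equation says that $g\perp W$. We have $g=\sigma y+(\lambda T-1+\sigma)s$, and $\lambda T-1+\sigma$ has a uniformly bounded inverse on $\ker E$ in both norms. This gives $Eg=\sigma y$ and the bounds on $s$. Next,
$$\|g\|_a^2=a(g,\lambda T\tilde u)=\sigma\|y\|_a^2+\lambda b(g,s).$$
Since $\|g\|_b\le\eta\|g\|_a$, it follows that $\|g\|_a^2$ is comparable to $\sigma\|y\|_a^2$. Hence $\|s\|_a\le C\eta\|\tilde u\|_a$, which implies the last statement. ∎

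## 3 Augmented subspace algorithm

In this section, we study the following iteration.

> **Algorithm 1: Augmented subspace iteration with exact linear solves**
>
> 1. Find $w\in V_h$ such that $a(w,v_h)=\lambda b(u^{(\ell)},v_h)$ for all $v_h\in V_h$.
> 2. Among the Ritz functions of $W=V_H+\operatorname{span}\{w\}$ with unit energy norm, choose $\tilde u$ to maximize $a(\tilde u,w)$. Let $\lambda^{(\ell+1)}$ be its Ritz value.
> 3. Set $u^{(\ell+1)}=\Pi\tilde u/\|E\Pi\tilde u\|_a$.

The factor $\lambda$ in Step 1 and the normalization in Step 3 only serve the analysis. The computable scalings of [5] produce the same Ritz values and the same lines $\operatorname{span}\{u^{(\ell)}\}$.

We write $u^{(\ell)}=x_\ell+r_\ell$ with $x_\ell=Eu^{(\ell)}$, and take $u^{(0)}$ in
$$\mathcal U=\{x+r:\ x\in S,\ r\in L^2(\Omega),\ Er=0,\ \|r\|_b\le c_0\}.$$
Here $c_0>0$ is a small constant independent of $H$ and $h$.

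**Lemma 3.1.** *Let $u^{(\ell)}=x+r\in\mathcal U$ and $\delta=h+H\|r\|_b$. The selected Ritz value is simple and belongs to the cluster. After a positive rescaling,*
$$\tilde u=w+v=x+d+s,\qquad v\in V_H,\quad d\in M,\quad Es=0,$$
*and, in the notation of Lemma 2.1,*
$$\sigma\le C\delta^2,\qquad \|g\|_a+\|s\|_a\le C\delta,\qquad \|d\|_a+\|v\|_a\le C\delta/H. \tag{3.1}$$
*The iterates remain in $\mathcal U$ and satisfy*
$$\|r_\ell\|_b\le CHh+2^{-\ell}\|r_0\|_b,\qquad \|x_{\ell+1}-x_\ell\|_a\le C(h/H+\|r_\ell\|_b). \tag{3.2}$$

*Proof.* Note that $\delta/H\le H+c_0$ is small. From $w=x-P^\perp x+\lambda PTr$, (2.2) and (A2), we obtain
$$\|w-x\|_a\le C\delta/H,\qquad \|Q^\perp(w-x)\|_a\le C\delta,\qquad cH\le\|Q^\perp w\|_a\le CH. \tag{3.3}$$
By Lemma 2.1, some normalized Ritz function in the cluster has $a(y,x)^2\ge1/(2m)$. Its residual is orthogonal to $V_H$ and $w$, so
$$\sigma|a(y,x)|=|a(g,x)|=|a(g,Q^\perp(x-w))|\le C\sqrt\sigma\,\delta .$$
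Therefore $\sigma\le C\delta^2$.

Now let $z=\xi w+v=y+s$ be any normalized Ritz function with this Ritz value. By (2.3), $\|s\|_a\le C\|g\|_a\le C\delta$. Since $Q^\perp(y-\xi x)=\xi Q^\perp(w-x)-Q^\perp s$, condition (A2) gives
$$\|y-\xi x\|_a\le C(1+|\xi|)\delta/H .$$
Hence $|\xi|=1+O(\delta/H)$ and $\|z-\xi w\|_a\le C\delta/H$. Two such functions cannot be orthogonal, so the Ritz value is simple. All other normalized Ritz functions are orthogonal to $z$ and have a component $O(\delta/H)$ along $w$. Thus Step 2 selects $z$ with $\xi>0$, and division by $\xi$ gives (3.1).

Finally, $\|s\|_b\le CH\delta$ and $\|\tilde u-\Pi\tilde u\|_b\le Ch\delta/H\le CH\delta$. Consequently $\|r_{\ell+1}\|_b\le CH(h+H\|r_\ell\|_b)$ and $\|x_{\ell+1}-x_\ell\|_a\le C\delta/H$. The remaining statements follow by recursion. ∎

### 3.1 Two cases of convergence

**Theorem 3.1.** *Under Assumption A, let $\lambda$ be simple and $u^{(0)}\in\mathcal U$. Algorithm 1 has a unique fixed point $u^*\in\mathcal U$ with $Eu^*=x_0$, and*
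$$\|u^{(\ell+1)}-u^*\|_b\le CH^2\|u^{(\ell)}-u^*\|_b .$$

*Proof.* The set $S$ consists of two points, so (3.2) gives $x_\ell=x_0$. Consider two inputs in $\mathcal U$ with component $x_0$ and $L^2$-distance $\varrho$. By (2.2), the outputs of Step 1 satisfy
$$\|w_1-w_2\|_a\le C\varrho,\qquad \|Q^\perp(w_1-w_2)\|_a\le CH\varrho .$$
The operator $Z=P_{W_1}-P_{W_2}$ is the difference of the projections onto the lines spanned by $Q^\perp w_1$ and $Q^\perp w_2$. By (3.3), its energy norm is at most $C\varrho$. Since $Z=Q^\perp ZQ^\perp$,
$$\|ZTf\|_a\le CH\varrho\|f\|_b,\qquad \|ZTf\|_b\le CH^2\varrho\|f\|_b .$$

Let $(\lambda_i,z_i)$ be the selected Ritz pairs, scaled so that $Ez_i=x_0$. They correspond to simple, uniformly isolated eigenvalues of the self-adjoint operators $P_{W_i}T$. Hence
$$|\lambda_1-\lambda_2|+\|z_1-z_2\|_b\le CH^2\varrho ,$$
and $z_i=\lambda_iP_{W_i}Tz_i$ then yields $\|z_1-z_2\|_a\le CH\varrho$.

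Write $z_i=\xi_iw_i+v_i$ with $v_i\in V_H$. Applying $Q^\perp$ and using (3.3) gives $|\xi_1-\xi_2|\le C\varrho$, and therefore $\|v_1-v_2\|_a\le C\varrho$. By (A3),
$$\|\Pi z_1-\Pi z_2\|_b\le C(H^2+h)\varrho\le CH^2\varrho .$$
The normalization in Step 3 is uniformly Lipschitz near $\mathcal U$, and the contraction principle completes the proof. ∎

**Theorem 3.2.** *Under Assumption A, let $V_H\subset V_h$ and $u^{(0)}\in\mathcal U$. For any multiplicity $m$, the values $\lambda^{(\ell)}$ are eventually nonincreasing, and $(\lambda^{(\ell)},u^{(\ell)})$ converges to an eigenpair of the finite element problem in $V_h$.*

*Proof.* Here $\Pi=I$. For large $\ell$, Lemma 3.1 applies with $\delta\le2h$. Let $T_h$ be the restriction of $PT$ to $V_h$, and put
$$u=u^{(\ell)},\qquad \alpha=\lambda^{(\ell)},\qquad \alpha'=\lambda^{(\ell+1)},\qquad p=\alpha T_hu-u .$$
Scale the next Ritz function as $u'=u+p+v$ with $v\in V_H$, and put $p'=\alpha'T_hu'-u'$. Then $p$ is orthogonal to $V_H$ and $u$, while $p'$ is orthogonal to $V_H$ and $u+p$. By (3.1), the quantity $R=(\|p\|_a^2+\|p'\|_a^2)^{1/2}$ is $O(h)$, and $\alpha,\alpha'=\lambda+O(h^2)$.

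Computing $a(p,u')-a(p',u)$ in two ways gives
$$(\alpha-\alpha')\,b(u,u')=R^2-a(p',p'-p). \tag{3.4}$$
Since $b(u,u')$ is close to $1/\lambda$, we have $|\alpha-\alpha'|\le CR^2$. The function $q=\alpha'u'-\alpha u$ satisfies
$$p'=Q^\perp T_hq,\qquad p'-p=\Big(T_h-\frac1{\alpha'}\Big)q-\frac{\alpha-\alpha'}{\alpha'}\,u. \tag{3.5}$$

Let $M_h$ be spanned by the cluster eigenfunctions of $V_h$, and split $q=q_0+q_1$ with $q_0\in M_h$ and $q_1\perp M_h$. The operator $T_h-1/\alpha'$ is $O(h^2)$ on $M_h$ and uniformly invertible on its complement. The second identity in (3.5) and (2.2) therefore give $\|q_1\|_b\le CHR$. By Lemma 2.1 and (A2), $\|Q^\perp z\|_a\ge cH\|z\|_a$ on $M_h$. The first identity in (3.5) now gives $\|q_0\|_b\le CR/H$. Thus
$$
\begin{aligned}
a(p',p'-p)&=b(q,p'-p)\\
&=b(q_1,p'-p)+b\big(q_0,(T_h-1/\alpha')q_0\big)-\frac{\alpha-\alpha'}{\alpha'}\,b(q_0,u).
\end{aligned}
$$
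This is bounded by $C(H^2+h^2/H^2+R/H)R^2\le CHR^2$. Combining these estimates with (3.4), we arrive at
$$\lambda^{(\ell)}-\lambda^{(\ell+1)}\ge cR^2,\qquad \|u^{(\ell+1)}-u^{(\ell)}\|_b\le CR/H. \tag{3.6}$$

Hence $R\to0$, and $\mu=1/\lambda^{(\ell)}$ increases to an eigenvalue $\mu_+$ of $T_h$. Let $\mu_-$ be the next smaller eigenvalue, or zero if there is none. The positive semidefiniteness of $(T_h-\mu_+)(T_h-\mu_-)$ gives Temple's inequality
$$(\mu_+-\mu)(\mu-\mu_-)\|u\|_a^2\le\mu^2\|p\|_a^2 .$$
By (3.6), it follows for large $\ell$ that $\lambda^{(\ell)}-1/\mu_+\le C_h(\lambda^{(\ell)}-\lambda^{(\ell+1)})$, where $C_h$ depends on the spaces. So $\lambda^{(\ell)}$ converges geometrically and $R$ decays geometrically. By (3.6), $u^{(\ell)}$ converges, and its limit has zero residual in $V_h$. ∎

### 3.2 Drift along the eigenspace

For $x\in M$, put $e_x=Q^\perp P^\perp x$. Define operators $G,N$ on $M$ and a number $\nu$ by
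$$Gx=EQ^\perp x,\qquad Nx=Ee_x,\qquad \nu=h^2+\max_{x\in S}\|e_x\|_b .$$
Then $\|G\|\le CH^2$, $\|G^{-1}\|\le CH^{-2}$, $\|N\|\le C\nu$ and $\nu\le CHh$. For $x\in S$, define the tangent vector
$$\Phi(x)=f-a(f,x)x,\qquad\text{where}\quad f=G^{-1}\big(\|e_x\|_a^2\,x-Nx\big).$$

**Theorem 3.3.** *Under Assumption A, there is $\ell_0\le C\log(1/h)$ such that, for all $u^{(0)}\in\mathcal U$ and $\ell\ge\ell_0$,*
$$\|x_{\ell+1}-x_\ell-\Phi(x_\ell)\|_a\le C\Big(H^2+\frac hH\Big)\frac{\nu}{H^2}, \tag{3.7}$$
$$1-\lambda/\lambda^{(\ell+1)}=\|e_{x_\ell}\|_a^2+O(\nu h/H). \tag{3.8}$$
*The residual $g$ in Lemma 3.1 satisfies $\|g-e_{x_\ell}\|_a\le C\nu/H$.*

*Proof.* After $O(\log(1/h))$ steps we have $\|r\|_b\le h$, so (3.1) holds with $\delta\le2h$. Since $g=Q^\perp g$ and $Q^\perp\tilde u=Q^\perp w$,
$$g=Q^\perp d+e_x+\varphi,\qquad \varphi=\sigma Q^\perp w+\lambda Q^\perp Ts-\lambda Q^\perp PTr. \tag{3.9}$$
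Put $\kappa=h^2+\|s\|_b+\|r\|_b$. By (2.2) and (3.3), $\|\varphi\|_a\le CH\kappa$ and $\|\varphi\|_b\le CH^2\kappa$. Applying $E$ to (3.9) gives
$$Gd=\sigma(x+d)-Nx-E\varphi, \tag{3.10}$$
and hence $\|d\|_a\le C(\nu/H^2+\kappa)$. Returning to (3.9), we find
$$\|s\|_b\le C\|g\|_b\le C(\nu+H^2\kappa).$$
The term $H^2\|s\|_b$ can be absorbed, so $\kappa\le C(\nu+\|r\|_b)$.

Furthermore, $v=(x-w)+d+s$ satisfies $\|v\|_a\le C(h+\nu/H^2+\|r\|_b)$. By (A3) and $h\le H^2$,
$$\|s\|_b+\|\tilde u-\Pi\tilde u\|_b\le C(\nu+H^2\|r\|_b). \tag{3.11}$$
The same bound follows for $\|r_{\ell+1}\|_b$. As $\nu\ge h^2$, another $O(\log(1/h))$ steps give $\|r\|_b\le C\nu$.

From then on,
$$\kappa+\|g\|_b\le C\nu,\qquad \|d\|_a\le C\nu/H^2\le Ch/H,\qquad \|g-e_x\|_a\le C\nu/H .$$
Since $\|e_x\|_a+\|g\|_a\le Ch$, the last identity in (2.3) gives (3.8). Inserting (3.8) into (3.10) yields
$$\|d-f\|_a\le C(H^2+h/H)\,\nu/H^2 .$$
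By (3.11), $E\Pi\tilde u=x+d+O(\nu)$. Normalization then gives $x_{\ell+1}=x+d-a(d,x)x+O(\nu+\|d\|_a^2)$, which proves (3.7). ∎

**Remark 3.1.** For $x,y\in M$,
$$a(Nx,y)=a(P^\perp x,P^\perp y)-a(P^\perp x,Qy). \tag{3.12}$$
If $V_H\subset V_h$, the last term vanishes, and $\Phi$ is a preconditioned descent direction for the Rayleigh quotient of the symmetric operator $N$. The next section shows that without nestedness the last term can dominate and can be prescribed.

## 4 Construction of moved meshes

We now specialize to linear elements in the plane.

**Assumption B.** The domain $\Omega$ is a convex polygon. The interface $\Gamma$ is a finite, possibly empty, union of disjoint smooth closed curves in $\Omega$, and $\mathcal A$ is constant on each component of $\Omega\setminus\Gamma$. The *admissible* coarse meshes form a fixed shape regular, quasi-uniform family with $\eta_a(V_H)\le CH$.

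The last bound is automatic if $\Gamma$ is empty, and it holds for meshes which follow $\Gamma$ to within $O(H^2)$; see [2, 9]. By the standard regularity theory [6, 13], $T$ maps $L^2(\Omega)$ boundedly into the piecewise $H^2$ functions. The eigenfunctions are smooth up to $\Gamma$ from either side.

An eigenfunction which vanishes on an open set vanishes identically. Indeed, it is analytic in each component. If it is zero on one side of an interface, then it has zero Cauchy data on the other side, and its extension by zero is again an analytic solution.

After a linear change of variables, we may assume that $\mathcal A=I$ in a small open sector $D_0\subset\Omega\setminus\Gamma$ at a vertex of $\Omega$. Fix a disc with closure in $D_0$. The $L^2$-norm of $\nabla^2x$ on this disc is bounded below for $x\in S$. On every coarse triangle $K$ meeting the disc, Taylor expansion gives
$$\inf_{\mathbf c\in\mathbb R^2}\|\nabla x-\mathbf c\|_{L^2(K)}^2\ge cH^2\|\nabla^2x\|_{L^2(K)}^2-CH^4|K| .$$
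Summation proves (A2) for small $H$, as in [12].

### 4.1 Bilinear forms on the eigenspace

**Lemma 4.1.** *For every bilinear form $B$ on $M$ and every $\varepsilon>0$, there are finitely many nonnegative functions $\omega_j\in C_c^\infty(D_0)$ with disjoint supports, and unit vectors $\mathbf p_j,\mathbf q_j$, such that*
$$\Big|B(x,y)-\sum_j\int_{D_0}\omega_j\,\partial^2_{\mathbf p_j}x\,\partial^2_{\mathbf q_j}y\Big|\le\varepsilon\qquad\forall x,y\in S .$$

*Proof.* It suffices to show that the forms $\partial^2_{\mathbf p}x(z)\,\partial^2_{\mathbf q}y(z)$, with $z\in D_0$, generate a dense convex cone. One can then perturb the points to make them distinct and replace point masses by bump functions.

Place the vertex at the origin, with one side on the positive real axis and opening angle $\pi/\alpha$, where $\alpha>1$. In polar coordinates, every eigenfunction has an expansion
$$\sum_{i\ge1}c_iJ_{i\alpha}(\sqrt\lambda\,\varrho)\sin(i\alpha\theta)$$
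in $D_0$, and its coefficients do not all vanish. Gaussian elimination gives a basis $u_1,\dots,u_m$ of $M$ and exponents $1<\gamma_1<\dots<\gamma_m$ such that
$$t^{-\gamma_i}u_i(t\zeta)\to f_i(\zeta)=\operatorname{Im}\zeta^{\gamma_i}\qquad(t\to0),$$
locally in $C^2$ on the infinite open sector.

Suppose the cone is not dense. By separation, there is a nonzero real matrix $(\beta_{ij})$ such that
$$\Psi_z(\mathbf p,\mathbf q)=\sum_{i,j}\beta_{ij}\,\partial^2_{\mathbf p}u_i(z)\,\partial^2_{\mathbf q}u_j(z)\ge0$$
for all $z\in D_0$ and all unit vectors $\mathbf p,\mathbf q$. Add the three terms obtained by turning $\mathbf p$, $\mathbf q$ or both through a right angle. Since $-\Delta u_i=\lambda u_i$, we get
$$0\le\Psi_z(\mathbf p,\mathbf q)\le\lambda^2\sum_{i,j}\beta_{ij}u_i(z)u_j(z).$$
Let $\gamma=\min\{\gamma_i+\gamma_j:\beta_{ij}\ne0\}$. Put $z=t\zeta$, multiply by $t^{4-\gamma}$, and let $t\to0$. The right-hand side tends to zero, so
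$$\sum_{\gamma_i+\gamma_j=\gamma}\beta_{ij}\,\partial^2_{\mathbf p}f_i\,\partial^2_{\mathbf q}f_j=0 .$$

Regarding $\mathbf p$ as a complex number, we have $\partial^2_{\mathbf p}f_i=\gamma_i(\gamma_i-1)\operatorname{Im}(\mathbf p^2\zeta^{\gamma_i-2})$. The coefficient of $\mathbf p^2\bar{\mathbf q}^2$ at $\zeta=e^{\mathrm i\theta}$ therefore gives
$$\sum_{\gamma_i+\gamma_j=\gamma}\beta_{ij}\,\gamma_i(\gamma_i-1)\gamma_j(\gamma_j-1)\,e^{\mathrm i(\gamma_i-\gamma_j)\theta}=0,\qquad 0<\theta<\pi/\alpha .$$
The frequencies are distinct, so all these $\beta_{ij}$ vanish. This contradicts the definition of $\gamma$. ∎

### 4.2 Moving the nodes

Let $h=H/n$, and divide every coarse triangle uniformly into $n^2$ triangles. If $\Gamma$ is not empty, apply shape regular local refinement in an $O(h)$-neighborhood of $\Gamma$, until the triangles meeting $\Gamma$ have diameter at most $h^2$. The result is a refinement of $\mathcal T_H$. By a *moved mesh* we mean a triangulation obtained from it by displacing nodes, with unchanged connectivity.

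For an interior coarse edge $F$, let $z_F$ be its midpoint and $\mathbf n_F$ a unit normal. Put $t=(z-z_F)\cdot\mathbf n_F$ and $t_+=\max(t,0)$. Let $D_F$ be the disc with center $z_F$ and radius $c_1H$. We take $c_1$ so small that these discs are disjoint and $D_F$ meets no other edge.

On $D_F$, a function $v\in V_H$ is an affine function plus $j_F(v)t_+$, where $j_F(v)$ is the jump of its normal derivative. We have
$$\nabla^2v=\sum_Fj_F(v)\,\mathbf n_F\otimes\mathbf n_F\,\delta_F,\qquad |j_F(v)|\le CH^{-1}\inf_{\mathbf c\in\mathbb R^2}\|\nabla v-\mathbf c\|_{L^2(D_F)}, \tag{4.1}$$
where $\delta_F$ is arc length on $F$. Choose a smooth function $\chi_F\ge0$, supported in the concentric disc of half the radius, with mean value one on $F$ and $|\chi_F|+H|\nabla\chi_F|\le C$.

Fix $\omega_j,\mathbf p_j,\mathbf q_j$ as in Lemma 4.1, a compact neighborhood $D\subset D_0$ of the supports, and parameters $0<\vartheta<1/2$ and $k\ge1$. We call $F$ *active* if $z_F\in\operatorname{supp}\omega_j$ for some $j$. For an active edge, choose a unit vector $\mathbf d_F$ within distance $2\vartheta$ of $\mathbf p_j$ or $-\mathbf p_j$, such that $c_F=\mathbf d_F\cdot\mathbf n_F\ge\vartheta$.

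Let $h_F$ be the height of the row of fine triangles adjacent to $F$ on the side $t>0$. It is comparable to $h$. Put
$$\mu_F=\omega_j(z_F)(\mathbf n_F\cdot\mathbf q_j)^2,\qquad \rho_F=\frac{2kh^2\mu_Fc_F}{h_F}\,\chi_F. \tag{4.2}$$
**Every node $z\in D_F$ with $t\le0$ is moved to $z-\rho_F(z)\mathbf d_F$.** The other nodes stay fixed. This stretches the row adjacent to $F$, which now straddles the coarse edge.

In the rest of this section, $C$ is independent of $\vartheta,k,H,n$. Constants with subscript $\vartheta$ may depend on $\vartheta$, and those with subscript $k$ on both $\vartheta$ and $k$. We take $H$ small, and then $n$ large depending on $H,\vartheta,k$.

**Lemma 4.2.** *The construction gives a triangulation whose angles are at least $1/C_k$. Assumption A holds with $C_0=C_k$ for both $\Pi=I$ and $\Pi=I_h$. Moreover,*
$$\|x-I_hx\|_a\le Ch\quad(x\in S),\qquad \|v-I_hv\|_a\le C_kn^{-1/2}\|v\|_a\quad(v\in V_H). \tag{4.3}$$

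*Proof.* We have $|\rho_F|\le Ckh$ and $|\nabla\rho_F|\le Ck/n$. Outside the stretched rows, the edge vectors change by $O(kh/n)$. Up to the same error, a triangle in a stretched row has its original base, a height which has not decreased, and diameter at most $Ckh$. Thus the piecewise affine displacement map preserves the orientation of every triangle. It fixes $\partial\Omega$, so it is a homeomorphism. The angle bound follows as well.

Apply the Scott–Zhang operator [14] to $Tf$. Element patches which do not meet $\Gamma$ contribute an energy error of at most $C_kh\|f\|_b$. The other patches lie in a strip of width $O(h^2)$ around $\Gamma$. On this strip, the $L^2$-norm of $\nabla Tf$ is at most $Ch\|f\|_b$, by piecewise $H^2$ regularity and the trace inequality. This proves (A1).

The function $x$ is Lipschitz near $\Gamma$ and smooth on $D$. Outside the stretched rows, its nodal interpolation error is therefore at most $Ch$ in the energy norm. These rows have total area at most $C_k/n$ and contribute at most $C_khn^{-1/2}$. This proves the first bound in (4.3).

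Only the triangles in the stretched rows are cut by coarse edges. Hence
$$v-I_hv=\sum_{F\text{ active}}j_F(v)\psi_F, \tag{4.4}$$
where $\psi_F=t_+-I_ht_+$ on the stretched row of $F$ and $\psi_F=0$ elsewhere. The support of $\psi_F$ has area at most $C_khH$, and $|\psi_F|+h|\nabla\psi_F|\le C_kh$. Together with (4.1), this gives (A3) and the second bound in (4.3). ∎

**Lemma 4.3.** *For every active edge $F$ and every $x\in S$,*
$$a(P^\perp x,\psi_F)=kh^2|F|\Big(\mu_F\,\partial^2_{\mathbf d_F}x(z_F)+O_\vartheta(k^{-1}+H)\Big). \tag{4.5}$$

*Proof.* Write $P^\perp x=(x-I_hx)+\phi$, where $\phi=I_hx-Px\in V_h$. By (4.3), $\|\phi\|_a\le Ch$.

Before the nodes are moved, let $z_i$ be the nodes on $F$ and $z_i'=z_i+\mathbf e_1$ those on the other side of the row. Put $\mathbf e_0=z_{i+1}-z_i$ and $\mathbf e_2=\mathbf e_1-\mathbf e_0$. The $i$th cell has vertices $z_i,z_{i+1},z_{i+1}',z_i'$ and is divided by the diagonal $z_{i+1}z_i'$. There are $O(n)$ cells in $D_F$.

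We compare each moved cell with a *model cell*, in which both $z_i$ and $z_{i+1}$ are moved by $-\rho\mathbf d_F$, with $\rho=\rho_F(z_i)$. The model cell is a parallelogram of height $L=h_F+c_F\rho$. Its edge vectors are $\mathbf e_0$ and $\mathbf E_l=\mathbf e_l+\rho\mathbf d_F$ for $l=1,2$.

After scaling by $1/h$, the two cells differ by $O(k/n)$ in one vertex. The scaled integrals below are Lipschitz functions of the vertices, with constant $C_k$, because they are integrals of polynomials over triangles cut by a fixed line. On the model cell, $\psi=t_+-I_ht_+$ depends only on $t$. It vanishes at $t=-c_F\rho$ and $t=h_F$, and
$$\int\psi\,dt=-\tfrac12h_Fc_F\rho .$$

*The interpolation error.* Consider first a quadratic polynomial with Hessian $X$. On a triangle with vertices $v_l$ and barycentric coordinates $\xi_l$, its interpolation error is
$$\mathcal E=-\tfrac12\sum_{l<l'}\xi_l\xi_{l'}\,X[v_l-v_{l'},v_l-v_{l'}].$$
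On a periodic row of model cells, $\mathcal E$ is periodic. Its average along the row at relative height $\theta=(t+c_F\rho)/L$ is
$$\bar{\mathcal E}=-\tfrac1{12}X[\mathbf e_0,\mathbf e_0]-\tfrac12\theta(1-\theta)X[\mathbf E_1,\mathbf E_2].$$
Integration by parts in $t$ now gives
$$\int_{\rm cell}\nabla\mathcal E\cdot\nabla\psi=-|\mathbf e_0|\,\bar{\mathcal E}''\int\psi\,dt=|\mathbf e_0|\,\frac{h_Fc_F\rho}{2L^2}\,X[\mathbf E_1,\mathbf E_2].$$
We have $\mathbf E_l/L=\mathbf d_F/c_F+O_\vartheta(h/L)$. By (4.2), the last expression equals
$$|\mathbf e_0|\Big(kh^2\mu_F\chi_F(z_i)\,X[\mathbf d_F,\mathbf d_F]+O_\vartheta(h^2|X|)\Big).$$

Take $X=\nabla^2x(z_i)$. Replacing the Taylor polynomial by $x$, and the model cell by the moved cell, costs $O_k(h^4+h^3/n)$ per cell. Also $\sum_i|\mathbf e_0|\chi_F(z_i)=|F|(1+O(1/n))$. Summation over the cells shows that $a(x-I_hx,\psi_F)$ has the form of the right-hand side of (4.5), up to an error $O_k(h^3)$.

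*The discrete error.* On the model cell, $\int\nabla\phi\cdot\nabla\psi$ is a linear functional of four nodal values. It vanishes for affine functions, since $\int\psi'\,dt=0$. It therefore equals $h\kappa_i(\phi_{i+1}-\phi_i)$, where $\phi_i$ is the value of $\phi$ at $z_i'$ minus its value at the moved node $z_i$.

The coefficient $\kappa_i$ is a Lipschitz function of $\rho/h$ and vanishes when $\rho=0$. In particular, $|\kappa_{i+1}-\kappa_i|\le C_k/n$. Passing to the moved cell changes the functional by at most $C_k(h/n)\|\nabla\phi\|_{L^2(\rm cell)}$. Summation by parts and the Cauchy–Schwarz inequality give
$$|a(\phi,\psi_F)|\le C_k\frac hn\sum_i\|\nabla\phi\|_{L^2({\rm cell}_i)}\le C_kh^2n^{-1/2}.$$
For large $n$, this term and the error $O_k(h^3)$ are both smaller than $h^2|F|$. The proof is complete. ∎

**Theorem 4.1.** *Under Assumption B, let $R,\varepsilon>0$. There are $k\ge1$, $C_1$ and $H_1>0$ with the following property. Take any admissible coarse mesh with $H\le H_1$, any bilinear form $B$ on $M$ of norm at most $R$, and any sufficiently large $n$. Then there is a moved mesh such that:*

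1. *The displacements are at most $C_1h$, the angles are at least $1/C_1$, and (4.3) holds with constants at most $C_1$. Assumption A holds with $C_0=C_1$ for $\Pi=I$ and $\Pi=I_h$.*
2. *We have $\nu\le C_1h^2$ and, for $x,y\in S$,*
$$\|P^\perp x\|_a^2\le\varepsilon kh^2,\qquad |a(P^\perp x,Qy)-kh^2B(x,y)|\le\varepsilon kh^2. \tag{4.6}$$

*Proof.* We first treat one form $B$, applying Lemma 4.1 with tolerance $\varepsilon/4$. Lemma 4.2 gives the first statement. It also gives $\|P^\perp x\|_a\le Ch$ with $C$ independent of $k$, so the first bound in (4.6) holds for large $k$.

By (4.1) and the Poincaré inequality,
$$\sum_{D_F\subset D}j_F(QTf)^2\le C\big(H^{-2}\|Q^\perp Tf\|_a^2+\|\nabla^2Tf\|_{L^2(D)}^2\big)\le C\|f\|_b^2 .$$
There are $O(H^{-2})$ coarse edges, so
$$\sum_{D_F\subset D}|F|\,|j_F(QTf)|\le C\|f\|_b. \tag{4.7}$$
Since $P^\perp x\perp V_h$, formula (4.4) gives
$$a(P^\perp x,v)=\sum_{F\text{ active}}j_F(v)\,a(P^\perp x,\psi_F)\qquad\forall v\in V_H. \tag{4.8}$$
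Take $v=QTf$ and use (4.5) and (4.7). Then $|b(QP^\perp x,f)|=|a(P^\perp x,QTf)|\le C_kh^2\|f\|_b$. As $e_x=P^\perp x-QP^\perp x$, this proves $\nu\le C_kh^2$.

Next take $v=Qy=\lambda QTy$ in (4.8). In (4.5), we replace $\mathbf d_F$ by $\mathbf p_j$ and the midpoint values by averages over $F$. By (4.7),
$$\frac{a(P^\perp x,Qy)}{kh^2}=\sum_j\sum_Fj_F(Qy)(\mathbf n_F\cdot\mathbf q_j)^2\int_F\omega_j\,\partial^2_{\mathbf p_j}x\,ds+O(\vartheta)+O_\vartheta(k^{-1}+H).$$
By (4.1) and $\|y-Qy\|_a\le CH$, the inner sum equals
$$-\int_{D_0}\partial_{\mathbf q_j}(Qy)\,\partial_{\mathbf q_j}\big(\omega_j\,\partial^2_{\mathbf p_j}x\big)=\int_{D_0}\omega_j\,\partial^2_{\mathbf p_j}x\,\partial^2_{\mathbf q_j}y+O(H).$$
Choose $\vartheta$ small, then $k$ large and $H_1$ small. This gives the second bound in (4.6) with $\varepsilon/2$ in place of $\varepsilon$.

Any sufficiently large $k$ can be used. We may therefore choose common constants for a finite $\varepsilon/2$-net of the forms of norm at most $R$, and the theorem follows. ∎

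## 5 Rotation at multiple eigenvalues

In this section, $\Pi$ is either $I$ or $I_h$, and the same meshes work for both choices. Constants may depend on the prescribed data, but not on $H$ or $n$. This applies in particular to the angle bound and to the radius $c_0$ of $\mathcal U$.

**Theorem 5.1.** *Under Assumption B, let $\Lambda:M\to M$ be any linear map and let $\varepsilon>0$. There are $k$ and $H_1>0$ with the following property. For every admissible coarse mesh with $H\le H_1$ and all sufficiently large $n$, there is a uniformly shape regular moved mesh, with displacements $O(h)$, on which*
$$\big\|x_{\ell+1}-x_\ell-\tau\big(\Lambda x_\ell-a(\Lambda x_\ell,x_\ell)\,x_\ell\big)\big\|_a\le\varepsilon\tau,\qquad \tau=k\,(h/H)^2, \tag{5.1}$$
*for all $u^{(0)}\in\mathcal U$ and all $\ell\ge\ell_0$, where $\ell_0=O(\log(1/h))$.*

Thus the iteration is, to the prescribed accuracy, the Euler method for the flow $e^{t\Lambda}x/\|e^{t\Lambda}x\|_a$ on $S$.

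*Proof.* The forms $B(x,y)=H^{-2}a(G\Lambda x,y)$ are bounded uniformly over the admissible meshes. Apply Theorem 4.1 to them with a tolerance $\varepsilon'$. By (3.12), (4.6) and $\|e_x\|_a\le\|P^\perp x\|_a$,
$$\big\|\,\|e_x\|_a^2\,x-Nx-\tau G\Lambda x\big\|_a\le3\varepsilon'kh^2\qquad\forall x\in S .$$
We have $\|G^{-1}\|\le CH^{-2}$ with a constant depending only on the problem and the coarse family. So we can choose $\varepsilon'$ such that
$$\big\|\Phi(x)-\tau\big(\Lambda x-a(\Lambda x,x)x\big)\big\|_a\le\varepsilon\tau/2 .$$
This fixes $k$ and $C_1$. Since $\nu\le C_1h^2$, the right-hand side of (3.7) is at most $C(H^2+1/n)\tau$. Decreasing $H_1$ and increasing $n$ makes it smaller than $\varepsilon\tau/2$. ∎

**Theorem 5.2.** *Under Assumption B, let $\lambda$ have multiplicity $m\ge2$. If $m$ is odd, fix also $e\in S$ and $0<\beta\le1/4$. For every sufficiently fine admissible coarse mesh and all sufficiently large $n$, there is a uniformly shape regular moved mesh on which*
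$$c\,(h/H)^2\le\|x_{\ell+1}-x_\ell\|_a\le C(h/H)^2\qquad\forall\ell\ge\ell_0 \tag{5.2}$$
*for the following initial values:*

1. *every $u^{(0)}\in\mathcal U$, if $m$ is even;*
2. *every $u^{(0)}\in\mathcal U$ with $\|x_0-a(x_0,e)e\|_a\ge2\beta$ and $\|r_0\|_b\le c_\beta$, if $m$ is odd. Here $c_\beta>0$ is independent of $H$ and $n$.*

*In particular, the lines $\operatorname{span}\{u^{(\ell)}\}$ do not converge.*

*If $m=2$, then $x_\ell$ goes around the circle $S$ infinitely often. In this case, the two finite element eigenvalues $\bar\lambda_h^-\le\bar\lambda_h^+$ in the cluster of $V_h$ satisfy*
$$\liminf_{\ell\to\infty}\lambda^{(\ell)}=\bar\lambda_h^-+O(h^3/H),\qquad \limsup_{\ell\to\infty}\lambda^{(\ell)}=\bar\lambda_h^++O(h^3/H). \tag{5.3}$$

*Proof.* If $m$ is even, let $\Lambda=J$ be a skew-adjoint isometry of $M$, and take $\varepsilon=1/2$. Then (5.1) becomes $\|x_{\ell+1}-x_\ell-\tau Jx_\ell\|_a\le\tau/2$, which gives (5.2).

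If $m$ is odd, write $x=x'+te$ with $x'\perp e$. Let $J$ be a skew-adjoint isometry of the orthogonal complement of $e$ in $M$. Take $\Lambda x=Jx'-te$ and $\varepsilon=\beta/2$. The component of $\Lambda x-a(\Lambda x,x)x$ orthogonal to $e$ is $Jx'+t^2x'$. Hence, for $\ell\ge\ell_0$,
$$\|x'_{\ell+1}\|_a\ge(1+\tau t_\ell^2)\|x_\ell'\|_a-\beta\tau/2,\qquad \|x_{\ell+1}-x_\ell\|_a\ge\tau\big(\|x_\ell'\|_a-\beta/2\big).$$
If $\beta\le\|x'_\ell\|_a\le1/2$, then $t_\ell^2\ge3/4$ and $\|x'_\ell\|_a$ increases. If $\|x'_\ell\|_a\ge1/2$, one step cannot bring it below $\beta$. Thus the condition $\|x_\ell'\|_a\ge\beta$ is preserved.

This condition holds at $\ell_0$. Indeed, (3.2) gives
$$\|x_{\ell_0}-x_0\|_a\le C\big(\|r_0\|_b+n^{-1}\log(n/H)\big),$$
which is at most $\beta$ for small $c_\beta$ and large $n$. This proves (5.2). If the lines converged, then $\|x_{\ell+1}-x_\ell\|_a$ could accumulate only at $0$ and $2$, contrary to (5.2).

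Let now $m=2$. Each step turns $x_\ell$ in the same direction, by an angle between $\tau/2$ and $2\tau$. Hence the iterates come within $2\tau$ of every point of $S$ infinitely often. The inverse inequality in $V_H$ gives
$$\|P^\perp x-e_x\|_a=\|QP^\perp x\|_a\le C\nu/H\le Ch^2/H\qquad\forall x\in S. \tag{5.4}$$
By (3.8), it follows that $1-\lambda/\lambda^{(\ell+1)}=\|P^\perp x_\ell\|_a^2+O(h^3/H)$.

Finally, apply Lemma 2.1 to two orthonormal cluster eigenfunctions $y_i+s_i$ of $V_h$. Their residuals are $g_i=P^\perp y_i+\lambda P^\perp Ts_i$. Testing with $y_j$ gives
$$\sigma_i\,a(y_i,y_j)=a(P^\perp y_i,P^\perp y_j)+\lambda b(s_i,P^\perp y_j).$$
The last term is $O(h^4)$, while $\sigma_i=O(h^2)$ and $a(y_i,y_j)=\delta_{ij}+O(h^2)$. The minimum and maximum of $\|P^\perp x\|_a^2$ on $S$ are therefore $1-\lambda/\bar\lambda_h^-+O(h^4)$ and $1-\lambda/\bar\lambda_h^++O(h^4)$. This function has Lipschitz constant $O(h^2)$, and (5.3) follows. ∎

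**Remark 5.1.** For odd $m$, some initial values must be excluded. By Lemma 3.1, one step is a continuous self-map of $\mathcal U\cap(M+V_H+V_h)$ which is homotopic to the identity. This set is the product of $S$ and a closed ball, and has Euler characteristic two. The Lefschetz theorem therefore gives a fixed point.

**Remark 5.2.** The theorem applies to the eigenvalue $5\pi^2$ of the Laplacian on the unit square. It also applies to Example 2 of [5], a square with four circular inclusions, where the fourfold symmetry produces multiple eigenvalues. By (5.3), if the fine mesh splits a double eigenvalue by an amount of order $h^2$, then the computed eigenvalues do not converge either.

The same meshes show that, at a simple eigenvalue, the limit can be a new approximation.

**Corollary 5.1.** *Under Assumption B, let $\lambda$ be simple and $\Pi=I$. For every sufficiently fine admissible coarse mesh and all sufficiently large $n$, there is a moved mesh on which the limit $u^*$ of Theorem 3.1 is a Galerkin eigenfunction neither of $V_h$ nor of $V_H+V_h$.*

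*Proof.* Put $x=Eu^*$, and apply Theorem 4.1 with $B(x,x)=1$ and $\varepsilon=1/2$. The function $\psi=Qx-I_hQx$ lies in $V_H+V_h$ and satisfies
$$a(P^\perp x,\psi)\ge kh^2/2,\qquad \|\psi\|_a\le Cn^{-1/2}.$$
By Theorem 3.3 and (5.4), the residual $g$ at the fixed point satisfies $\|g-P^\perp x\|_a\le Ch^2/H$. Hence $a(g,\psi)>0$ for large $n$. Since $g\perp V_H$, this shows that $g$ is not orthogonal to $V_h$. Either Galerkin property would force $g\perp V_h$. ∎

**Remark 5.3.** Convergence on the moved meshes is restored by using $I_hV_H\subset V_h$ as the coarse space in Step 2. By (4.3), replacing $V_H$ by $I_hV_H$ changes the quantities in (A1) and (A2) by $O(n^{-1/2})$. For large $n$, Assumption A therefore still holds, and Theorem 3.2 applies. The stiffness blocks in [7, (3.27)–(3.29)] are assembled in this way. Thus interpolating the coarse space before the small eigenvalue problem is solved gives convergence, whereas interpolating its solution afterwards does not.

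## 6 Conclusions

For exact linear solves, small $H$ and initial values near the eigenspace, we have shown under Assumption A that the augmented subspace iteration converges when the eigenvalue is simple or the spaces are nested. For the planar problems of Assumption B, convergence fails at every multiple eigenvalue on suitable moved meshes, and the motion inside the eigenspace can approximate any normalized linear flow.

The iterates stay close to the eigenspace throughout, so these results do not contradict the error estimates of [5]. They do show that, on such meshes, a stopping test based on successive iterates is never satisfied once its tolerance is below a fixed multiple of $(h/H)^2$. The meshes are specially constructed, and they resolve the interface by local refinement. We have not determined how often rotation occurs on meshes produced by standard generators, and we have not treated inexact linear solves.

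## References

[1] I. Babuška and J. E. Osborn, *Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems*, Math. Comp., 52 (1989), pp. 275–297.

[2] Z. Chen and J. Zou, *Finite element methods and their convergence for elliptic and parabolic interface problems*, Numer. Math., 79 (1998), pp. 175–202.

[3] S. Costiner and S. Ta'asan, *The algebraic multigrid projection for eigenvalue problems; backrotations and multigrid fixed points*, ICASE Report 94-82, 1994.

[4] H. Dang, Y. Wang, H. Xie, and C. Zhou, *Enhanced error estimates for augmented subspace method*, arXiv:2106.00548, 2021.

[5] H. Dang, H. Xie, G. Zhao, and C. Zhou, *A nonnested augmented subspace method for eigenvalue problems with curved interfaces*, arXiv:2008.07691, 2020.

[6] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[7] G. Hu, H. Xie, F. Xu, and G. Zhao, *A nonnested augmented subspace method for Kohn-Sham equation*, arXiv:2404.19249, 2024.

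[8] A. V. Knyazev and J. E. Osborn, *New a priori FEM error estimates for eigenvalues*, SIAM J. Numer. Anal., 43 (2006), pp. 2647–2667.

[9] J. Li, J. M. Melenk, B. Wohlmuth, and J. Zou, *Optimal a priori estimates for higher order finite elements for elliptic interface problems*, Appl. Numer. Math., 60 (2010), pp. 19–37.

[10] Y. Liao, H. Liu, H. Xie, and Z. Wang, *PASE: A massively parallel augmented subspace eigensolver for large scale eigenvalue problems*, arXiv:2502.04589, 2025.

[11] Q. Lin and H. Xie, *A multi-level correction scheme for eigenvalue problems*, Math. Comp., 84 (2015), pp. 71–88.

[12] Q. Lin, H. Xie, and J. Xu, *Lower bounds of the discretization error for piecewise polynomials*, Math. Comp., 83 (2014), pp. 1–13.

[13] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[14] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

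[15] H. Xie, *A multigrid method for eigenvalue problem*, J. Comput. Phys., 274 (2014), pp. 550–561.

[16] F. Xu, H. Xie, and N. Zhang, *A parallel augmented subspace method for eigenvalue problems*, arXiv:1908.10251, 2019.
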